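# The Size of Clique Formulations for Hypergraph Assignment with Bounded Hyperedge Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Borndörfer and Heismann showed that the hypergraph assignment problem on a partitioned hypergraph with $m$ hyperedges and part size $d$ has an extended formulation with $O(m^d)$ variables that implies all clique inequalities. We study how the size must grow with $m$ for arbitrary bipartite hypergraphs with hyperedges of size at most a fixed $k$. For fixed $\varepsilon>0$, size $O(m\log m)$ suffices to imply all clique inequalities with right-hand side $1+\varepsilon$. Size $O(m^{2-1/(2k+2)})$ suffices to imply them exactly. In the exact case, $m^{3/2-\kappa}$ inequalities can be necessary, for every $\kappa>0$ and all $k$ sufficiently large in terms of $\kappa$. For partitioned hypergraphs of fixed part size, linear size suffices.

**Keywords:** 90C27; hypergraph assignment; set packing; clique inequality; extended formulation.

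## 1 Introduction

The hypergraph assignment problem (HAP) asks for a cheapest perfect matching in a bipartite hypergraph. It was introduced in [Borndörfer and Heismann, 2013] as a model for railway vehicle rotations. The main theorem of that paper says that a configuration formulation implies all clique inequalities, provided that the hypergraph is partitioned. With $m$ hyperedges and part size $d$, this formulation can have order $m^d$ variables.

We drop the partition and assume only that hyperedges have at most $k$ vertices, where $k$ is fixed. The published formulations that we know for this setting have an exponent of $m$ that grows with $k$. A routine combination of known techniques gives size $O(m^2\log m)$. Our subject is how far this can be lowered.

The answer depends on whether a small violation is tolerated. For every fixed $\varepsilon>0$, size $O(m\log m)$ is enough to enforce all clique inequalities up to $\varepsilon$. This is optimal up to the logarithm. For $\varepsilon=0$ we obtain size $O(m^{2-1/(2k+2)})$, and we prove a lower bound whose exponent tends to $3/2$ as $k$ grows. To our knowledge, it is the first superlinear lower bound for bounded hyperedge size. The optimal exponent for $\varepsilon=0$ remains open.

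Section 2 fixes the terminology, and Section 3 reviews earlier work. The lower bound is proved in Section 4. The two formulations follow in Section 5, which can be read independently. Section 6 returns to partitioned hypergraphs of fixed part size and gives an exact formulation of linear size.

## 2 Terminology

We write $[n]=\{1,\dots,n\}$ and $x(Q)=\sum_{e\in Q}x_e$. The constant in $O_k(\cdot)$ depends only on $k$.

**Definition 2.1.** A *bipartite hypergraph* $G=(U,V,E)$ consists of disjoint sets $U,V$ of equal size and a set $E$ of hyperedges $e\subseteq U\cup V$ with $|e\cap U|=|e\cap V|>0$. It is *partitioned with part size $d$* if $U$ and $V$ are divided into parts of size at most $d$ such that each hyperedge meets only one part on each side.

Throughout, $m=|E|\ge2$, all hyperedges have size at most $k$, and no vertex is isolated. We write $\delta(v)$ for the set of hyperedges containing $v$, and $N[e]$ for the set of hyperedges meeting $e$, including $e$ itself.

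**Definition 2.2.** In a family of nonempty sets, a *packing* is a subfamily of pairwise disjoint sets, and a *clique* is a subfamily of pairwise intersecting sets. A *hyperassignment* is a packing in $E$ that covers $U\cup V$.

**Definition 2.3.** An *$\varepsilon$-clique formulation* of a family $\mathcal F$ is a system of linear equations and inequalities, in $x\in\mathbb R^{\mathcal F}$ and auxiliary variables, such that

- (a) the incidence vector of every packing extends to a solution;
- (b) every solution satisfies $x\ge0$ and $x(Q)\le1+\varepsilon$ for all cliques $Q$.

It is *exact* if $\varepsilon=0$. Its *size* is the total number of variables, constraints and nonzero coefficients.

Adding $x(\delta(v))=1$ for all $v$ and $x\in\mathbb Z^E$ to such a formulation of $E$ gives a correct model of the HAP. This increases the size by $O_k(m)$.

## 3 Relation to Other Results

For $k$-uniform hypergraphs, [Chan and Lau, 2012] enforce all clique inequalities by a linear program whose size is polynomial for fixed $k$. Since the conflict graph has no induced $K_{1,k+1}$, the construction of [Aprile and Faenza, 2020] applies as well and uses $O(m^{k+1})$ variables.

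The neighborhood relaxation of [Hajiaghayi and Mittal, 2026] requires, at its first level, that the restriction of $x$ to each $N[e]$ be a convex combination of packings. It implies all clique inequalities and has size $m^{\Theta(k)}$. Its authors treat the local conditions algorithmically by color coding [Alon et al., 1995]. Color coding also gives small extended formulations for matchings with few edges [Kaibel et al., 2012]. Together these ideas yield size $O_k(m^2\log m)$. We record this in Lemma 5.3 as a tool and claim no novelty for it.

Lower bounds go back to the clique versus stable set problem of [Yannakakis, 1991]. Superpolynomial bounds for general graphs were proved in [Göös, 2015] and made optimal in [Pabbaraju, 2026]. In view of the formulations above, those graphs cannot be conflict graphs for a fixed $k$.

## 4 Complexity of Exact Formulations

The following bound counts only inequalities, and it needs property (a) only for hyperassignments.

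**Theorem 4.1.** *For every $\kappa>0$ there is a $k$ for which there are bipartite hypergraphs, with hyperedge size at most $k$ and arbitrarily large $m$, that have the following property. Every linear system that satisfies (a) for all hyperassignments and (b) with $\varepsilon=0$ has at least $m^{3/2-\kappa}$ inequalities.*

We will use cliques that consist of one codeword and many sets attached to the lines of a projective plane. A small formulation would give a matrix of low rank that distinguishes packings containing the codeword from packings containing another member of the clique. An entropy argument excludes such a matrix.

We rely on three published results. The symbol $\preceq$ denotes the semidefinite order.

**(T1)** [Finner, 1992]. Consider events $\mathcal E_1,\dots,\mathcal E_N$ in a finite product probability space, each determined by a set of coordinates. If every coordinate lies in at most $\Delta$ of these sets, then $\Pr(\bigcap_s\mathcal E_s)\le\prod_s\Pr(\mathcal E_s)^{1/\Delta}$.

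**(T2)** [Tropp, 2011, Corollary 1.5]. For a fixed symmetric matrix $A$ and a random symmetric matrix $X$, we have $\mathbb E\operatorname{tr}e^{A+X}\le\operatorname{tr}e^{A+\log\mathbb Ee^X}$.

For an adapted sequence of symmetric $t\times t$ matrices, iteration gives $\mathbb E\operatorname{tr}\exp\sum_i(X_i-\log\mathbb E_{i-1}e^{X_i})\le t$. Let $0\preceq Y_i\preceq I$ be adapted. Take $X_i=\pm Y_i$, and use $\log A\preceq A-I$, $e^{Y_i}\preceq I+2Y_i$ and $e^{-Y_i}\preceq I-Y_i/2$. By Markov's inequality, each of
$$\sum_iY_i\preceq2\sum_i\mathbb E_{i-1}Y_i+\lambda I,\qquad \sum_iY_i\succeq\frac12\sum_i\mathbb E_{i-1}Y_i-\lambda I\tag{1}$$
fails with probability at most $te^{-\lambda}$.

**(T3)** A *state* is a positive semidefinite matrix $\rho$ of trace one, and its entropy is $\operatorname{Ent}\rho=-\operatorname{tr}\rho\ln\rho$. For a state on a tensor product, the entropy of the marginal on a set of factors is a submodular function of that set [Lieb and Ruskai, 1973]. The relative entropy $D(\rho'\|\rho)=\operatorname{tr}\rho'(\ln\rho'-\ln\rho)$ does not increase under measurements [Lindblad, 1975]. In particular, $D(\rho'\|\rho)\ge-\ln\operatorname{tr}(P\rho)$ if $P$ is an orthogonal projection with $\operatorname{tr}(P\rho')=1$.

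Our first lemma is a two-sided variant of the scaling in [Forster, 2002]. For a nonzero vector $a$, let $\hat a=a/|a|$.

**Lemma 4.2.** *Let $(a,b)$ be a finitely supported random pair of vectors in $\mathbb R^t$ with $\langle a,b\rangle=1$. By a substitution $(a,b)\mapsto(Aa,A^{-\top}b)$ with a fixed invertible $A$, the matrix $X=\mathbb E\hat a\hat a^\top-\mathbb E\hat b\hat b^\top$ can be made arbitrarily small.*

*Proof.* The function $\Theta(A)=\mathbb E\ln(|Aa|^2|A^{-\top}b|^2)$ is nonnegative by the Cauchy–Schwarz inequality. Choose $A$ with $\Theta(A)\le\inf\Theta+\eta$ and substitute. The resulting $X$ has operator norm at most one, so $e^{\pm X/4}\preceq I\pm X/4+X^2/16$. Using $\ln y\le y-1$, we get
$$-\eta\le\Theta(e^{-X/8}A)-\Theta(A)=\mathbb E\ln(\hat a^\top e^{-X/4}\hat a)+\mathbb E\ln(\hat b^\top e^{X/4}\hat b)\le-\tfrac14\operatorname{tr}X^2+\tfrac18\operatorname{tr}X^2 .$$
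Hence $\operatorname{tr}X^2\le8\eta$. ∎

The second lemma combines the entropy method of [Nayak, 1999] with a Shearer-type argument; compare [Carlen and Lieb, 2008] and [Berta et al., 2023].

**Lemma 4.3.** *Let $\omega$ be a finitely supported random vector with independent coordinates. Let $\psi_\omega\in\mathbb R^t$ be unit vectors, and put $\rho=\mathbb E\psi_\omega\psi_\omega^\top$. Let $S_1,\dots,S_N$ be sets of coordinates, with each coordinate in at most $\Delta$ of them. Suppose that for each $s$ there is an orthogonal projection $P_s(\omega)$, depending only on $\omega|_{S_s}$, such that*
$$P_s(\omega)\psi_\omega=\psi_\omega\qquad\text{and}\qquad\mathbb E\operatorname{tr}(P_s(\omega)\rho)\le\eta .$$
*Then $t\ge\eta^{-N/\Delta}$.*

*Proof.* Put $\rho_S=\mathbb E(\psi_\omega\psi_\omega^\top\mid\omega|_S)$ and
$$\chi(S)=\operatorname{Ent}\rho-\mathbb E\operatorname{Ent}\rho_S=\mathbb E\,D(\rho_S\|\rho).$$
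Then $\chi(\emptyset)=0$ and $0\le\chi\le\ln t$. By (T3) and Jensen's inequality, $\chi(S_s)\ge\ln(1/\eta)$.

Form the state that has one diagonal factor recording each coordinate of $\omega$, and a last factor carrying $\psi_\omega\psi_\omega^\top$. The entropy of its marginal on $S$ and the last factor is the Shannon entropy of $\omega|_S$ plus $\mathbb E\operatorname{Ent}\rho_S$. The first summand is additive over coordinates. Thus $\chi$ is supermodular by (T3).

Number the coordinates and let $\mu_i=\chi([i])-\chi([i-1])$. Supermodularity gives $\mu_i\ge\chi(\{i\})\ge0$ and $\chi(S)\le\sum_{i\in S}\mu_i$. Therefore $N\ln(1/\eta)\le\Delta\sum_i\mu_i\le\Delta\ln t$. ∎

We now construct the hypergraphs. Fix a power of two $h\ge8$, and put
$$q=h^2,\qquad \ell=q^2+q+1,\qquad J=q(q+2).$$
In the rest of this section, $n$ is sufficiently large in terms of $h$, and $Z=[n]^q$. We need a list-recoverable code, which the usual random construction provides.

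**Lemma 4.4.** *There are maps $c_1,\dots,c_J:Z\to[n]$, with $c_j(z)=z_j$ for $j\le q$, that have the following property. For all sets $\Lambda_1,\dots,\Lambda_J\subseteq[n]$ of size at most $n^{1-1/q}$, at most $n$ elements $z$ satisfy $c_j(z)\in\Lambda_j$ for all $j$.*

*Proof.* Choose the values of the other $q(q+1)$ maps independently and uniformly. For fixed sets $\Lambda_j$, the elements $z$ qualify independently, each with probability at most $n^{-q-1}$. So $n$ or more qualify with probability at most $(n^qn^{-q-1})^n=n^{-n}$. There are at most $2^{Jn}<n^n$ choices of the sets. ∎

Take a projective plane of order $q$ with point set $\mathcal P$. It has $\ell$ lines, each line has $q+1$ points, and each point is on $q+1$ lines. On the ground set $W=([J]\sqcup\mathcal P)\times[n]$ define

- the *words* $e(z)=\{(j,c_j(z)):j\in[J]\}$ for $z\in Z$;
- the *line sets* $f(L,j,a,u)=\{(j,a)\}\cup\{(p,u_p):p\in L\}$ for lines $L$, $j\in[J]$, $a\in[n]$ and $u\in[n]^L$.

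Let $F$ be the family of line sets. Then $|F|=\ell Jn^{q+2}$, and each element of $W$ lies in at most $|F|/n$ line sets.

Let $U$ and $V$ be copies of $W$. For each word, line set and singleton, the union of its two copies is a hyperedge of $G$. We identify these hyperedges with the underlying subsets of $W$. Thus $G$ is bipartite, $k=2J$, and $m\le n^{q+3}$. Every packing extends to a hyperassignment by adding singletons.

Put $\Phi=[n]^{\mathcal P}$. For $\omega=(z,\varphi)\in Z\times\Phi$, let $Q(\omega)$ consist of $e(z)$ and all the sets
$$f_{L,j}(\omega)=f(L,j,c_j(z),\varphi|_L).$$
Any two lines meet, so $Q(\omega)$ is a clique.

We test these cliques against random packings. Draw $T=\lfloor n/(4q+8)\rfloor$ independent uniform sets $f_1,\dots,f_T\in F$. Let $M$ consist of those that are disjoint from all earlier draws. For $z\in Z$ define the packing
$$H(M,z)=\{e(z)\}\cup\{f\in M:f\cap e(z)=\emptyset\}.$$
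It omits at most $J$ members of $M$. Finally, put $\gamma=(\ln n)^3/n$.

**Lemma 4.5.** *Fix orthogonal projections $P_f$ of $\mathbb R^t$ for $f\in F$, and let $\bar P$ be their average. With probability at least $1-2tn^{-\ln n}$, the following holds for all $z\in Z$ and $b\in\mathbb R^t$: if $P_fb=0$ for all line sets $f\in H(M,z)$, then $b^\top\bar Pb\le\gamma|b|^2$.*

*Proof.* For $f'\in F$ let
$$\Xi(f')=\frac{n}{(q+2)|F|}\sum_{f\in F:\,f\cap f'\ne\emptyset}P_f .$$
A line set meets at most $(q+2)|F|/n$ line sets. Hence $0\preceq\Xi(f')\preceq I$, and the average of $\Xi$ is at most $\bar P$.

Let $Y_i=P_{f_i}$ if the $i$-th draw is kept, and $Y_i=0$ otherwise. Apply the first inequality of (1) to the $\Xi(f_i)$ and the second to the $Y_i$, with $\lambda=(\ln n)^2$. Both hold with the stated probability. In that case $\sum_i\Xi(f_i)\preceq2T\bar P+\lambda I$. As $(q+2)/n\le1/(4T)$, this gives
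$$\mathbb E_{i-1}Y_i\succeq\bar P-\frac{q+2}{n}\sum_{i'<i}\Xi(f_{i'})\succeq\frac12\bar P-\frac{\lambda}{4T}I .$$
It follows that $\sum_{f\in M}P_f\succeq\frac T4\bar P-2\lambda I$.

For $b$ as in the statement, at most $J$ terms of this sum do not annihilate $b$. Therefore $b^\top\bar Pb\le4(J+2\lambda)|b|^2/T\le\gamma|b|^2$. ∎

*Proof of Theorem 4.1.* We show that at least
$$r=n^{3q/2-3h-3}$$
inequalities are needed. This suffices, since $(3q/2-3h-3)/(q+3)\to3/2$ as $h\to\infty$.

Suppose that a system has fewer. By Farkas' lemma, the slack of each clique inequality is, on the solution set, a nonnegative combination of the constant $1$ and the slacks of the system. For each packing $H$ of words and line sets, complete $H$ by singletons and fix a corresponding solution. As in [Yannakakis, 1991], we obtain
$$1-|Q(\omega)\cap H|=\sum_{i=1}^r\alpha_i(\omega)\beta_i(H),\qquad\alpha_i,\beta_i\ge0,\tag{2}$$
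where zero terms are added if necessary.

*Step 1: only sparse terms matter.* Let $F_i$ consist of the line sets that occur in some $Q(\omega)$ with $\alpha_i(\omega)>0$. By (2), $\beta_i(H)=0$ whenever $H$ contains a member of $F_i$. Call $i$ *sparse* if $|F_i|\le\gamma|F|$. Call $M$ *regular* if $\beta_i(H(M,z))=0$ for all $z$ and all $i$ that are not sparse.

For each $i$ that is not sparse, apply Lemma 4.5 with $t=1$, $b=1$ and $P_f=\mathbf 1[f\in F_i]$. Since $\bar P>\gamma$, its conclusion says that every $H(M,z)$ contains a member of $F_i$. Hence $M$ is regular with probability at least $1-2rn^{-\ln n}\ge1-1/n$.

*Step 2: splitting a sparse term.* We claim that for each sparse $i$ there are $Z_i\subseteq Z$ and $\Phi_i\subseteq\Phi$ with
$$|Z_i|\le\ell n^{3h+1},\qquad|\Phi_i|\le n^{h+2-q}|\Phi|,\tag{3}$$
such that at most a $1/(rn)$ fraction of the pairs $(z,\varphi)$ satisfy
$$\alpha_i(z,\varphi)>0,\qquad z\notin Z_i,\qquad\varphi\notin\Phi_i.\tag{4}$$

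For a line $L$ and $u\in[n]^L$, let $\Lambda_j(L,u)=\{a:f(L,j,a,u)\in F_i\}$. Call $(L,u)$ *wide* if one of these $J$ sets has more than $n^{1-1/q}$ elements. For fixed $L$, the fraction of $u$ with $(L,u)$ wide is at most
$$\frac{\gamma|F|}{n^{1-1/q}\,n^{q+1}}\le n^{-1+2/q}.$$
Let $\Phi_i$ consist of all $\varphi$ for which $(L,\varphi|_L)$ is wide for at least $(q-h)(q+1)$ lines. Apply (T1) with $\Delta=q+1$ and sum over the possible sets of lines. The density of $\Phi_i$ is then at most $2^\ell n^{(-1+2/q)(q-h)}\le n^{h+2-q}$.

If $(L,u)$ is wide, put $Z(L,u)=\emptyset$. Otherwise put
$$Z(L,u)=\{z:c_j(z)\in\Lambda_j(L,u)\text{ for all }j\}.$$
By Lemma 4.4, $|Z(L,u)|\le n$. Let $Z_i$ consist of all $z$ that, for some $L$, belong to $Z(L,u)$ for at least an $n^{-3h}$ fraction of the $u$. Double counting gives $|Z_i|\le\ell n^{3h+1}$.

Now fix $z\notin Z_i$. If $(z,\varphi)$ satisfies (4), then $(L,\varphi|_L)$ is not wide for at least $h(q+1)$ lines. For each of these lines, $\alpha_i(z,\varphi)>0$ implies $z\in Z(L,\varphi|_L)$. By (T1), the fraction of such $\varphi$ is at most $2^\ell n^{-3h^2}\le1/(rn)$. This proves the claim.

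Call $\omega$ *exceptional* if it satisfies (4) for some sparse $i$. At most a $1/n$ fraction of all $\omega$ are exceptional.

*Step 3: a matrix of low rank.* Let $\mathcal H=\{H(M,z):M\text{ regular},\ z\in Z\}$. We define vectors $\xi(\omega)\in\mathbb R^{\mathcal H}$. For exceptional $\omega$, put $\xi(\omega)=0$. For every other $\omega=(z,\varphi)$, put
$$\begin{aligned}\xi(\omega)_H&=\mathbf 1[e(z)\in H]+\sum_{i\text{ sparse},\,z\in Z_i}\alpha_i(\omega)\beta_i(H)\\&=1-\sum_{L,j}\mathbf 1[f_{L,j}(\omega)\in H]-\sum_{i\text{ sparse},\,z\notin Z_i}\alpha_i(\omega)\beta_i(H).\end{aligned}$$
The two expressions agree by (2) and regularity.

The first expression places $\xi(\omega)$ in the space $\mathcal A_z$ spanned by $\mathbf 1[e(z)\in H]$ and the $\beta_i$ with $z\in Z_i$. In the last sum of the second expression, each nonzero term has $\varphi\in\Phi_i$. So $\xi(\omega)$ also lies in the space $\mathcal B_\varphi$ spanned by the constant, the $\ell Jn$ functions $\mathbf 1[f(L,j,a,\varphi|_L)\in H]$, and the $\beta_i$ with $\varphi\in\Phi_i$. For uniform $z$ and $\varphi$, (3) gives
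$$\mathbb E\dim\mathcal A_z\le1+r\ell n^{3h+1-q}\le n^{q/2-1},\qquad\mathbb E\dim\mathcal B_\varphi\le1+\ell Jn+rn^{h+2-q}\le n^{q/2-1}.$$

Draw $s=n^{q/2}$ independent uniform elements $\varphi_1,\dots,\varphi_s$ of $\Phi$, and let $\mathcal W=\mathcal B_{\varphi_1}+\dots+\mathcal B_{\varphi_s}$. Its expected dimension is at most $n^{q-1}$.

Among any $s+1$ vectors of $\mathcal A_z$, at most $\dim\mathcal A_z$ lie outside the span of the others. By symmetry, for fixed $z$ and a further uniform $\varphi$, the vector $\xi(z,\varphi)$ lies outside the span of $\xi(z,\varphi_1),\dots,\xi(z,\varphi_s)$ with probability at most $\dim\mathcal A_z/(s+1)$. That span is contained in $\mathcal W$. Thus the expected fraction of $\omega$ with $\xi(\omega)\notin\mathcal W$ is at most $1/n$. By Markov's inequality, we can fix $\mathcal W$ such that this fraction is at most $3/n$ and
$$t:=\dim\mathcal W\le3n^{q-1}.\tag{5}$$

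Call $\omega$ *good* if it is not exceptional and $\xi(\omega)\in\mathcal W$. All but a $4/n$ fraction are good. A basis of $\mathcal W$ gives vectors $a_\omega,b_H\in\mathbb R^t$ with $\xi(\omega)_H=\langle a_\omega,b_H\rangle$ for good $\omega$ and $H\in\mathcal H$. If $H$ contains a member of $Q(\omega)$, then it contains only one, and all terms in (2) vanish. Consequently,
$$\langle a_\omega,b_H\rangle=\begin{cases}1&\text{if }e(z)\in H,\\0&\text{if }H\text{ contains a line set of }Q(\omega).\end{cases}\tag{6}$$

*Step 4: the rank cannot be this low.* Choose a uniform good $\omega=(z,\varphi)$ and, independently, $M$ conditioned on being regular. By (6), Lemma 4.2 applies to the pair $(a_\omega,b_{H(M,z)})$. Its substitution preserves (6). We may therefore assume that
$$\rho_0=\mathbb E\,\hat a_\omega\hat a_\omega^\top\qquad\text{and}\qquad\sigma=\mathbb E\,\hat b_{H(M,z)}\hat b_{H(M,z)}^\top$$
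differ by at most $1/n$ in trace norm.

For $f\in F$, let $P_f$ be the orthogonal projection onto the span of all $a_\omega$ with $\omega$ good and $f\in Q(\omega)$. These projections do not depend on the outcome of $M$. By (6), $P_fb_H=0$ whenever $f\in H\in\mathcal H$. Even conditioned on regularity, the conclusion of Lemma 4.5 fails with probability at most $1/n$. Hence $\operatorname{tr}(\bar P\sigma)\le\gamma+1/n$, and so $\operatorname{tr}(\bar P\rho_0)\le\gamma+2/n$.

Add one dimension. Put $\psi_\omega=(\hat a_\omega,0)$ for good $\omega$, and $\psi_\omega=(0,1)$ otherwise. Let $P_f^+=P_f\oplus1$. Then $P_f^+\psi_\omega=\psi_\omega$ for every $\omega$ and every line set $f\in Q(\omega)$.

Now let $\omega$ be uniform on all of $[n]^q\times[n]^{\mathcal P}$, and put $\rho=\mathbb E\psi_\omega\psi_\omega^\top$. Then
$$\frac1{|F|}\sum_{f\in F}\operatorname{tr}(P_f^+\rho)\le\operatorname{tr}(\bar P\rho_0)+\frac4n\le2\gamma .$$
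For $j\le q$, the set $f_{L,j}(\omega)$ depends only on the coordinates in $L\cup\{j\}$. It is uniform on a subfamily of $F$ of density $1/(\ell J)$. Thus $\mathbb E\operatorname{tr}(P^+_{f_{L,j}(\omega)}\rho)\le2\ell J\gamma$.

There are $\ell q$ such coordinate sets. Each $j\le q$ is in $\ell$ of them, and each point is in $q(q+1)\le\ell$ of them. Lemma 4.3 yields
$$t+1\ge(2\ell J\gamma)^{-q}=\left(\frac{n}{2\ell J(\ln n)^3}\right)^q.$$
This contradicts (5) for large $n$. ∎

## 5 Clique Inequalities and Two Extended Formulations

Both formulations color the vertices and use configurations of color sets in place of configurations of hyperedges. For a coloring $g$ we write $g(f)=\{g(v):v\in f\}$. The color sets of a clique again form a clique. We use a standard hashing fact.

**Lemma 5.1.** *For every finite set $W$ with $|W|\ge2$ and every positive integer $R$, there is a list $\mathcal G$ of $\lceil6R\ln|W|\rceil$ maps $W\to[R]$ with the following property. Each $s$-element subset is mapped injectively by all but at most an $s(s-1)/R$ fraction of the maps.*

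*Proof.* Choose the maps independently and uniformly. By the Chernoff bound, a fixed pair collides under more than a $2/R$ fraction with probability at most $e^{-|\mathcal G|/(3R)}\le|W|^{-2}$. With probability at least $1/2$, no pair does so. Now sum over the pairs in the subset. ∎

The condition on pairs can be checked directly. For fixed $k$ and $\varepsilon$, the formulations below can therefore be constructed in expected polynomial time.

Let $\mathcal S_R$ be the family of nonempty subsets of $[R]$ with at most $k$ elements, so that $|\mathcal S_R|\le R^k$. Let $\mathcal C_R$ be the set of packings in $\mathcal S_R$ with at most $k$ members, including the empty packing.

For $0<\varepsilon\le1$, put $R=\lceil3k^5/\varepsilon\rceil$ and $\eta=k^5/R\le\varepsilon/3$. Take $\mathcal G$ from Lemma 5.1 for $W=U\cup V$. In the following system, $g$ ranges over $\mathcal G$, $X$ over $\mathcal S_R$, and $C$ over $\mathcal C_R$.

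$$\begin{aligned}
\sum_{f\in\delta(v):\,g(f)=X}x_f&=z_{g,v,X}&&\forall g,\ v\in U\cup V,\ X&&\text{(i)}\\
\sum_Cy_{e,g,C}&=1&&\forall e\in E,\ g&&\text{(ii)}\\
s_{e,g,v,X}+\sum_{C\ni X}y_{e,g,C}&\ge z_{g,v,X}&&\forall e\in E,\ g,\ v\in e,\ X&&\text{(iii)}\\
\sum_g\sum_{v\in e}\sum_Xs_{e,g,v,X}&\le\eta|\mathcal G|&&\forall e\in E&&\text{(iv)}\\
x,y,s&\ge0&&&&\text{(v)}
\end{aligned}$$

The variables $z$ summarize $x$ at a vertex and are shared by all hyperedges through that vertex. This avoids a separate copy of $x$ for each neighborhood. The variables $s$ pay for colorings with a collision, and (iv) limits this payment.

**Theorem 5.2.** *For every bipartite hypergraph with hyperedge size at most $k$ and every $0<\varepsilon\le1$, the system (i)–(v) is an $\varepsilon$-clique formulation of size $O_k(\varepsilon^{-k^2-1}m\log m)$.*

*More generally, let $w\ge0$ be supported on some $N[e]$, and suppose that $w(H)\le1$ for all packings $H$. Then every solution satisfies $w^\top x\le1+\varepsilon$.*

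*Proof.* There are at most $km$ vertices, and each $x_f$ occurs in at most $k|\mathcal G|$ equations (i). The size is therefore $O_k(m|\mathcal G|R^{k^2})$, as claimed.

Let $x$ be the incidence vector of a packing $H$, and define $z$ by (i). For each $e$, the packing $H\cap N[e]$ has at most $k$ members and covers at most $k^2$ vertices. If $g$ is injective on these vertices, select the configuration $C=\{g(f):f\in H\cap N[e]\}$ and set $s_{e,g,v,X}=0$. Otherwise select $C=\emptyset$ and set $s_{e,g,v,X}=z_{g,v,X}$. The second case concerns at most $k^4|\mathcal G|/R$ colorings, and each of them contributes at most $k$ to (iv). So all constraints hold.

Conversely, take any solution, and let $w$ and $e$ be as stated. Fix $g$, and consider the color sets $X$ of the members of $N[e]$. For each of them, choose $v(X)\in e$ with $g(v(X))\in X$, and put
$$w_g(X)=\max\{w_f:f\in N[e],\ g(f)=X\}\le1.$$
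Hyperedges with disjoint color sets are disjoint. Hence the values $w_g(X)$ sum to at most one within any configuration.

If $f\in N[e]$ and $g$ is injective on $e\cup f$, then $v(g(f))\in f$. By (i)–(iii),
$$\sum_{\substack{f\in N[e]\\ g\text{ injective on }e\cup f}}w_fx_f\le\sum_Xw_g(X)z_{g,v(X),X}\le1+\sum_{v\in e}\sum_Xs_{e,g,v,X}.$$
Each $f$ is omitted on the left for at most a $4k^2/R\le\eta/2$ fraction of the colorings, since $k\ge2$. Averaging over $g$ and using (iv) gives
$$w^\top x\le\frac{1+\eta}{1-\eta/2}\le1+3\eta\le1+\varepsilon .$$
For a nonempty clique $Q$, take any $e\in Q$ and let $w$ be the incidence vector of $Q$. ∎

For the exact formulation we need the benchmark mentioned in Section 3. Its proof follows the method of [Kaibel et al., 2012].

**Lemma 5.3.** *Let $\mathcal F$ be a family of $p\ge1$ nonempty sets of size at most $k$. If all its packings have at most $k$ members, then it has an exact clique formulation of size $O_k(p\log2p)$. Without this assumption, it has one of size $O_k(p^2\log2p)$.*

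*Proof.* For the first claim, take $\mathcal G$ from Lemma 5.1 with $R=k^4$. Use nonnegative variables $x_f^g$ and $y_{g,C}$ with
$$x=\sum_gx^g,\qquad\sum_{g,C}y_{g,C}=1,\qquad\sum_{f:\,g(f)=X}x_f^g=\sum_{C\ni X}y_{g,C}\quad\forall g,X .$$
A packing covers at most $k^2$ elements, so some $g$ is injective on them. Selecting this $g$ and the configuration of the color sets of the packing gives a solution. A configuration contains at most one color set of a clique $Q$, so every solution has $x(Q)\le\sum y_{g,C}=1$.

For the second claim, apply the first to the subfamily of sets meeting $f$, for each $f\in\mathcal F$. ∎

To get below exponent two, we treat vertices of high degree separately. A packing contains only few hyperedges through such vertices, so one coloring can serve all of them at once.

**Theorem 5.4.** *Every bipartite hypergraph with hyperedge size at most $k$ has an exact clique formulation of size $O_k(m^{2-1/(2k+2)})$.*

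*Proof.* Put $\theta=2/(4k+3)$, and call $v$ *heavy* if $|\delta(v)|>m^{1-\theta}$. There are at most $km^\theta$ heavy vertices. Let $E'$ be the set of hyperedges containing one.

For each $e\notin E'$, impose the first formulation of Lemma 5.3 on $x|_{N[e]}$. Since $|N[e]|\le km^{1-\theta}$, the total size is $O_k(m^{2-\theta}\log m)$. This handles all cliques not contained in $E'$.

A packing in $E'$ covers at most $k^2m^\theta$ vertices. Take $\mathcal G$ from Lemma 5.1 with $R=\lceil k^4m^{2\theta}\rceil$. Then the vertices of each such packing are colored injectively by some $g\in\mathcal G$.

By Lemma 5.3, the family $\mathcal S_R$ has an exact clique formulation $Az+A'y\le b$ of size $O_k(R^{2k}\log m)$, where $z\in\mathbb R^{\mathcal S_R}$. We form a disjunction over the colorings, as in [Balas, 1979]:
$$x|_{E'}=\sum_gx^g,\qquad\sum_g\lambda_g=1,\qquad x^g\ge0,\qquad\lambda_g\ge0,$$
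$$z_X^g=\sum_{f\in E':\,g(f)=X}x_f^g,\qquad Az^g+A'y^g\le\lambda_gb\qquad\forall g,X.$$
A packing extends to a solution by selecting a coloring that is injective on the vertices of its members in $E'$.

Now let $Q\subseteq E'$ be a clique. If $\lambda_g>0$, then $z^g/\lambda_g$ satisfies the clique inequalities of $\mathcal S_R$, so $x^g(Q)\le\lambda_g$. If $\lambda_g=0$, then $(z^g,y^g)$ is a recession direction of a nonempty polyhedron whose $z$-projection is bounded. In this case $z^g=0$, and again $x^g(Q)\le\lambda_g$. Summing over $g$ gives $x(Q)\le1$.

The size of this second system is
$$O_k\big(R\log m\,(m+R^{2k}\log m)\big)=O_k(m^{2-\theta}\log^2m),$$
because $(4k+2)\theta=2-\theta$ and $1+2\theta\le2-\theta$. Finally, $\theta>1/(2k+2)$, which absorbs the logarithms. ∎

## 6 Structural Results

On partitioned hypergraphs of fixed part size, exactness costs nothing in the exponent. We replace the list of configurations at a part by a dynamic program, in the manner of [Martin et al., 1990].

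**Proposition 6.1.** *Every partitioned hypergraph with part size $d$ has an exact clique formulation of size $O_d(m)$.*

*Proof.* Fix a part $\Pi$, and let $\Pi_1,\dots,\Pi_s$ be the parts joined to it by a hyperedge. Build a network with nodes $(i,X)$ for $0\le i\le s$ and $X\subseteq\Pi$. For each packing $D$ of hyperedges between $\Pi$ and $\Pi_i$ that avoids $X$, including the empty packing, insert an arc labeled $D$ from $(i-1,X)$ to $(i,X\cup(\Pi\cap\bigcup D))$.

Hyperedges leading to different parts $\Pi_i$ can intersect only in $\Pi$. Hence the paths from $(0,\emptyset)$ to layer $s$ correspond to the packings of hyperedges meeting $\Pi$.

Require a unit flow from $(0,\emptyset)$ to layer $s$. For each $e$ meeting $\Pi$, equate $x_e$ with the total flow on the arcs whose label contains $e$. Each layer has size $O_d(1)$, so doing this for all parts gives size $O_d(m)$. Every packing extends to a solution.

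A unit flow in an acyclic network is a convex combination of paths. Thus $x(Q)\le1$ for every clique whose members all meet a common part. Every clique has this property by [Borndörfer and Heismann, 2013, Lemma 5.4]. ∎

The transformation in [Borndörfer and Heismann, 2013, Theorem 6.1] turns any instance into a partitioned one with $O_k(m)$ hyperedges and part size at most $k/2$, and it preserves hyperassignments. Together with Proposition 6.1, it gives a relaxation of linear size. By Theorem 4.1, for large $k$ neither this relaxation nor any other of nearly linear size can always imply the clique inequalities of the original hypergraph. For the size of exact formulations, being partitioned is therefore a real restriction.
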